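# A SHORT PROOF OF THE LARGE-SAMPLE FORMULA FOR SEQUENTIALLY NORMALIZED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We revisit the theorem of Schmidt and Roos [1, Thm. 2] on the Sequentially Normalized Least Squares (SNLS) score of a possibly misspecified regression model. This note gives: (i) an identity that reduces the theorem to a single weighted sum of squared residuals, (ii) a direct evaluation of that sum, and (iii) the consistency of SNLS as a consequence. The only limit theorem quoted in the proofs of the theorem and its corollary is Kolmogorov's strong law.

Let $\mathbf z_1,\mathbf z_2,\ldots\in\mathbb R^q$ be non-random covariate vectors, one for each observation, and let

$$
y_t=\mathbf z_t'\boldsymbol\beta_*+\varepsilon_t,\qquad t=1,2,\ldots \tag{1}
$$

The errors are independent, with mean zero, variance $\sigma^2>0$ and $\sup_t\mathrm E\,\varepsilon_t^4<\infty$. The normal errors of [1] are a special case.

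A candidate model is a set $\gamma\subseteq\{1,\ldots,q\}$ of size $k$. It regresses $y_t$ on the subvector $\mathbf x_t=(\mathbf z_t)_\gamma\in\mathbb R^k$. The model is misspecified if it does not contain the support $\gamma_*$ of $\boldsymbol\beta_*$.

## 2. SEQUENTIALLY NORMALIZED LEAST SQUARES

SNLS is due to Rissanen, Roos and Myllymäki [2]. To define it, put $\mathbf J_t=\sum_{s\le t}\mathbf x_s\mathbf x_s'$ and fix $m$ such that $\mathbf J_m$ is invertible. For $t\ge m$, let $\hat{\boldsymbol\beta}_t$ be the least squares estimate from the first $t$ observations, and let $S_t$ be its residual sum of squares. For $t,n>m$, write

$$
\hat e_t=y_t-\mathbf x_t'\hat{\boldsymbol\beta}_t,\qquad
c_t=\mathbf x_t'\mathbf J_{t-1}^{-1}\mathbf x_t,\qquad
\hat\tau_n=\frac1{n-m}\sum_{t=m+1}^n\hat e_t^2,\qquad
\hat\sigma_n^2=\frac{S_n}{n}.
$$

The score is

$$
\mathrm{SNLS}(\mathbf y,\gamma)=\frac{n-m}{2}\ln(2\pi e\hat\tau_n)+\sum_{t=m+1}^n\ln(1+c_t)+\frac12\ln n+O(1). \tag{2}
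$$

The analysis in [1] passes through the predictive least squares (PLS) errors $e_t=y_t-\mathbf x_t'\hat{\boldsymbol\beta}_{t-1}$. With $d_t=c_t/(1+c_t)$, it expands $\hat e_t^2=e_t^2-2d_te_t^2+d_t^2e_t^2$. The three resulting sums are handled by Wei's almost sure expansion of PLS [3, Thm. 4.1.1], an identity [3, Thm. 2.1], and a remainder bound [2, Eq. (34)]. The middle term of (2) is treated separately, by determinants. Määttä, Schmidt and Roos [4] later removed the normality assumption and also proved consistency as the noise variance vanishes. We have seen only the abstract of [4], so our comparison of proofs is with [1].

The passage through PLS can be avoided. Let $\mathbf v=\hat{\boldsymbol\beta}_t-\hat{\boldsymbol\beta}_{t-1}$. Subtracting the normal equations at times $t-1$ and $t$ gives $\mathbf J_{t-1}\mathbf v=\mathbf x_t\hat e_t$. By Pythagoras' theorem, the squared error of $\hat{\boldsymbol\beta}_t$ on the first $t-1$ observations is $S_{t-1}+\mathbf v'\mathbf J_{t-1}\mathbf v$. Hence

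$$
S_t=S_{t-1}+c_t\hat e_t^2+\hat e_t^2 .
$$

Summing over $t$ proves the following.

**Proposition 1** *For all data and all $n>m$,*

$$
(n-m)(\hat\sigma_n^2-\hat\tau_n)=\sum_{t=m+1}^n c_t\hat e_t^2+S_m-m\hat\sigma_n^2. \tag{3}
$$

The update of $S_t$ is classical. It is the recursive residual identity of Brown, Durbin and Evans [5], and is equivalent to [3, Thm. 2.1]. Two further ideas used below come from Wei's treatment of PLS [3]: centring at the best approximating coefficients, and extracting the factor $\ln n$ by partial summation. Our contribution is to apply them directly to (3). This leaves no sums to cancel against each other, and one averaging step evaluates both the sum in (3) and the middle term of (2).

## 3. LARGE-SAMPLE BEHAVIOR

We make the two design assumptions of [1]:

$$
\frac1n\sum_{t=1}^n\mathbf z_t\mathbf z_t'\to\boldsymbol\Lambda,\quad\text{with }\boldsymbol\Lambda\text{ positive definite}, \tag{4}
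$$

$$
\sup_t\|\mathbf x_t\|<\infty. \tag{5}
$$

The covariates outside $\gamma$ need not be bounded.

For two sequences, write $f_t\simeq g_t$ if $n^{-1}\sum_{t\le n}(f_t-g_t)\to0$. This relation is unaffected by finitely many terms. Let $\boldsymbol\Lambda_\gamma$ be the principal submatrix of $\boldsymbol\Lambda$ indexed by $\gamma$, and define

$$
\mathbf b=\boldsymbol\Lambda_\gamma^{-1}(\boldsymbol\Lambda\boldsymbol\beta_*)_\gamma,\qquad
\delta_t=\mathbf z_t'\boldsymbol\beta_*-\mathbf x_t'\mathbf b,\qquad
h_t=\mathbf x_t'\boldsymbol\Lambda_\gamma^{-1}\mathbf x_t .
$$

Then $\delta_t=\mathbf z_t'\boldsymbol\theta$, where $\boldsymbol\theta$ is obtained from $\boldsymbol\beta_*$ by subtracting $\mathbf b$ in the coordinates $\gamma$. Since $(\boldsymbol\Lambda\boldsymbol\theta)_\gamma=\mathbf 0$ and $h_t=\mathrm{Tr}(\boldsymbol\Lambda_\gamma^{-1}\mathbf x_t\mathbf x_t')$, assumption (4) gives

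$$
\mathbf x_t\delta_t\simeq\mathbf 0,\qquad h_t\simeq k,\qquad \delta_t^2\simeq\rho:=\boldsymbol\theta'\boldsymbol\Lambda\boldsymbol\theta. \tag{6}
$$

In this notation, the misspecification constant of [1] is

$$
\xi=\frac1k\mathrm{Tr}(\boldsymbol\Lambda_\gamma^{-1}\mathbf G),\qquad
\mathbf G=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\delta_t^2\mathbf x_t\mathbf x_t'. \tag{7}
$$

This definition presupposes that the limit exists. At no extra cost we can work with

$$
\xi_n=\frac1{k\ln n}\sum_{t=1}^n\frac{h_t\delta_t^2}{t}, \tag{8}
$$

which needs no such hypothesis. For $k=0$, set $c_t=h_t=\xi=\xi_n=0$. The last sentence of the following statement is Theorem 2 of [1].

**Theorem 1** *Assume (4) and (5). Then $\xi_n$ is bounded and, almost surely, $\hat\sigma_n^2\to\sigma^2+\rho$ and*

$$
\mathrm{SNLS}(\mathbf y,\gamma)=\frac{n-m}{2}\ln(2\pi e\hat\sigma_n^2)
+\frac12\left(2k-\frac{k(\sigma^2+\xi_n)}{\hat\sigma_n^2}+1\right)\ln n+o(\ln n). \tag{9}
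$$

*Whenever $\xi$ in (7) is defined, $\xi_n\to\xi$, and (9) holds with $\xi$ in place of $\xi_n$.*

*Proof.* We use two standard facts about averages.

(a) Kolmogorov's strong law [6, Ch. IV, §3] states that independent variables with $\sum_t\mathrm{Var}(W_t)/t^2<\infty$ satisfy $W_t\simeq\mathrm E\,W_t$ almost surely. The condition holds if the variances have bounded averages, because the range $2^j\le t<2^{j+1}$ then contributes $O(2^{-j})$.

(b) If $\bar f_t$ is the average of $f_1,\ldots,f_t$, partial summation gives

$$
\sum_{t=1}^n\frac{f_t}{t}=\bar f_n+\sum_{t=1}^{n-1}\frac{\bar f_t}{t+1}.
$$

This is $O(\ln n)$ if $\bar f_t$ is bounded, and $o(\ln n)$ if $f_t\simeq0$.

By (5), $h_t$ is bounded, so $h_t\delta_t^2$ has bounded averages by (6). If $\mathbf G$ exists, then $h_t\delta_t^2\simeq k\xi$. Both claims about $\xi_n$ therefore follow from (b).

Let $u_t=y_t-\mathbf x_t'\mathbf b=\delta_t+\varepsilon_t$. These variables are independent, and $\mathrm{Var}(u_t^2)\le8\sigma^2\delta_t^2+2\mathrm E\,\varepsilon_t^4$ has bounded averages. Thus (a), (5) and (6) give, almost surely,

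$$
\mathbf x_tu_t\simeq\mathbf 0,\qquad u_t^2\simeq\sigma^2+\rho,\qquad h_tu_t^2\simeq k\sigma^2+h_t\delta_t^2. \tag{10}
$$

Fix an outcome satisfying (10). The rest of the argument is deterministic.

With $\mathbf r_n=n^{-1}\sum_{t\le n}\mathbf x_tu_t$, the least squares formulas read

$$
\hat{\boldsymbol\beta}_n-\mathbf b=n\mathbf J_n^{-1}\mathbf r_n,\qquad
\hat\sigma_n^2=\frac1n\sum_{t=1}^nu_t^2-\mathbf r_n'(n\mathbf J_n^{-1})\mathbf r_n. \tag{11}
$$

Since $\mathbf r_n\to\mathbf 0$ and $n\mathbf J_n^{-1}\to\boldsymbol\Lambda_\gamma^{-1}$, we get $\hat{\boldsymbol\beta}_n\to\mathbf b$ and $\hat\sigma_n^2\to\sigma^2+\rho>0$. As $\mathbf x_t$ is bounded, it follows that $\hat e_t=u_t+o(1)$ and $tc_t=h_t+o(1)$. Hence

$$
\begin{aligned}
t\ln(1+c_t)&=h_t+o(1)\simeq k,\\
tc_t\hat e_t^2&=h_tu_t^2+o(1)\,(1+u_t^2)\simeq k\sigma^2+h_t\delta_t^2 .
\end{aligned}
$$

The error term in the second line averages to zero because $1+u_t^2$ is positive and has bounded averages. Dividing by $t$ and summing, we obtain from (b)

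$$
\sum_{t=m+1}^n\ln(1+c_t)=k\ln n+o(\ln n),\qquad
\sum_{t=m+1}^nc_t\hat e_t^2=k(\sigma^2+\xi_n)\ln n+o(\ln n). \tag{12}
$$

By Proposition 1 and the second formula in (12),

$$
\frac{\hat\tau_n}{\hat\sigma_n^2}=1-\frac{k(\sigma^2+\xi_n)\ln n+o(\ln n)}{(n-m)\hat\sigma_n^2}.
$$

The fraction on the right is $O(n^{-1}\ln n)$, so taking logarithms gives

$$
\frac{n-m}{2}\ln\hat\tau_n=\frac{n-m}{2}\ln\hat\sigma_n^2-\frac{k(\sigma^2+\xi_n)}{2\hat\sigma_n^2}\ln n+o(\ln n).
$$

Substituting this and the first formula in (12) into (2) proves (9). □

*Remark 1.* The two asymptotic estimates that [1] imports now come as by-products. The relation $\mathbf J_{t-1}\mathbf v=\mathbf x_t\hat e_t$ gives $e_t=(1+c_t)\hat e_t$. Since $c_t\to0$, (12) yields $\sum d_t^2e_t^2=\sum c_t^2\hat e_t^2=o(\ln n)$, with sums over $m<t\le n$. Wei's expansion in this setting follows:

$$
\sum e_t^2=S_n-S_m+\sum(c_t+c_t^2)\hat e_t^2=n\hat\sigma_n^2+k(\sigma^2+\xi_n)\ln n+o(\ln n).
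$$

*Remark 2.* The distinctions between $\rho$, $\xi$ and $\xi_n$ are necessary. Take $q=2$, $\boldsymbol\beta_*=(0,1)'$ and $\gamma=\{1\}$, and build the sequence $\mathbf z_t'$ from blocks of two types:

$$
A:\ (1,1),(1,-1),(0,0),(0,0);\qquad B:\ (1,0),(1,0),(0,1),(0,1).
$$

Every arrangement satisfies (4) and (5), with $\boldsymbol\Lambda=\mathbf I/2$, $\mathbf b=0$ and $\rho=1/2$. The mean of $h_t\delta_t^2$ is $1$ on an $A$ block and $0$ on a $B$ block. Using only $A$ gives $\xi=1$, and using only $B$ gives $\xi=0$. So $\xi$ can vanish under misspecification, and the limit of $\hat\sigma_n^2$ in [1, Eq. (12)] should be $\sigma^2+\rho$ rather than $\sigma^2+\xi$.

Now switch block type at times $N_j$, divisible by four, with $\ln N_{j+1}/\ln N_j\to\infty$. Then $\xi_n$ has both $0$ and $1$ as limit points, and no constant can replace it in (9).

## 4. CONSISTENCY OF SNLS

Let $\Gamma$ be a family of candidate subsets, and let $\hat\gamma$ minimize the SNLS score over $\Gamma$. In [1], consistency is obtained by appeal to Haughton's results on BIC [7]. It also follows directly from Theorem 1, whether or not the limit in (7) exists.

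**Corollary 1** *Suppose that (4) holds, that (5) holds for each $\gamma\in\Gamma$, and that $\gamma_*\in\Gamma$. Then $\Pr(\hat\gamma=\gamma_*)\to1$.*

*Proof.* Since $\Gamma$ is finite, it suffices to fix $\gamma\ne\gamma_*$ and show that

$$
\Delta_n=\mathrm{SNLS}(\mathbf y,\gamma)-\mathrm{SNLS}(\mathbf y,\gamma_*)
$$

is positive with probability tending to one. As $\hat\sigma_n^2$ has a positive limit, we may replace $n-m$ by $n$ in (9). Any model containing $\gamma_*$ has $\boldsymbol\theta=\mathbf 0$, and hence $\rho=\xi_n=0$ and $u_t=\varepsilon_t$.

If $\gamma\not\supseteq\gamma_*$, then $\boldsymbol\theta$ has a non-zero coordinate outside $\gamma$, so $\rho>0$. By Theorem 1, almost surely,

$$
\Delta_n/n\to\tfrac12\ln(1+\rho/\sigma^2)>0 .
$$

If $\gamma\supsetneq\gamma_*$, then for both models $\mathrm E\|\mathbf r_n\|^2=\sigma^2\mathrm{Tr}(\mathbf J_n)/n^2=O(1/n)$. By (11) and Markov's inequality, both variance estimates equal $n^{-1}\sum_{t\le n}\varepsilon_t^2+O_P(1/n)$. Both tend to $\sigma^2$, so the leading terms in (9) differ by $O_P(1)$. For each model the coefficient of $\ln n$ tends to $(k+1)/2$, where $k$ is its size. Therefore

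$$
\Delta_n/\ln n\to\tfrac12(|\gamma|-|\gamma_*|)>0
$$

in probability. □
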